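# Estimating Frequent Set Workload from Small Summaries: Nearly Tight Bounds via the Z-Channel

Claude

*Autonomous unpublished manuscript*

## Abstract

A stream miner with a limited CPU must know what a transaction will cost before deciding whether to shed it. We take this cost to be the number of frequent itemsets the transaction contains, and ask how many bits a summary needs to estimate it within a ratio $\alpha$ for every admissible transaction. Up to polynomial factors and a slack $1\pm\epsilon$ in the error probability, the worst-case answer is the largest size of a code with error probability $1/\alpha$ for the Z-channel that deletes each item with probability $1/2$. For $n$ items, unrestricted transactions and fixed $\alpha>1$, this gives $(5/4)^{n+o(n)}$ bits, and we also determine the second-order term. In comparison, selecting maximal frequent itemsets can require $2^{n-o(n)}$ sets, and a nonnegatively weighted sample can require $(3/2)^n/\alpha$. For unrestricted transactions, polynomial size is possible exactly when $\log_2\alpha\geq n/4-O(\sqrt n)$. The lower bounds use windows whose length is comparable to the bound, and building our summary may take exponential time.

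## 1 Introduction

When a data stream arrives faster than it can be processed, a system must discard part of it to deliver results on time (Tatbul et al. 2003, Babcock et al. 2004). How much to discard depends on the workload. In frequent set mining the arrival rate says little about the workload, since one transaction may update a handful of counters and another exponentially many.

The LSSW algorithm (Anonymous n.d.) addresses this difficulty by estimating the number of frequent itemsets inside each transaction. It does so from the maximal frequent itemsets (MFIs), on the grounds that these describe the frequent family compactly. The estimate is supported by experiments, but comes with no bound on its error or on the space it needs. It is therefore natural to ask how small any summary serving this purpose can be.

Over $n$ items, exact answers require $\binom{n}{\lfloor n/2\rfloor}$ bits, because the sets of the middle size can be made frequent or infrequent independently. For approximate answers, the standard tool is importance sampling. It keeps about $(3/2)^n$ weighted itemsets, and we shall see that no summary of that form does substantially better. We know of no earlier method that does.

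In this paper, we determine the optimal size up to polynomial factors. Suppose that the estimate must lie between the true load and $\alpha$ times the true load. Consider the channel that deletes each item of a transaction independently with probability $1/2$, known as the Z-channel. For any set of admissible transactions, we show that the optimal number of *bits in a summary* is essentially the largest number of *words in a code* for this channel with error probability $1/\alpha$ (Theorems 1 and 2). The equivalence loses factors polynomial in $n/\epsilon$ and changes the error probability by a factor $1\pm\epsilon$. It has three consequences, where $\Phi$ denotes the standard normal distribution function.

- For unrestricted transactions and fixed $\alpha>1$, the binary logarithm of the optimal size is $n\log_2\frac54+\sqrt{2n/5}\,\Phi^{-1}(1/\alpha)+O(\log n)$ (Theorem 3).
- For transactions of at most $\ell$ items, with $\ell$ and $\alpha$ fixed, the optimal size is $n^j$ up to logarithmic factors. Here $j$ is the $1/\alpha$ quantile of the number of heads in $\ell$ fair tosses, and finitely many boundary values of $\alpha$ are excluded (Theorem 4).
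- For unrestricted transactions, a summary of polynomial size exists if and only if $\log_2\alpha\geq n/4-O(\sqrt n)$ (Theorem 5).

All bounds are for the worst frequent family, with no limit on the window length and no gap assumed around the support threshold. Section 3.5 describes what remains true for short windows.

Section 2 defines summaries and codes. Section 3 examines the existing forms of summary, presents our algorithm with its error analysis, and proves the matching lower bound. Section 4 evaluates the bounds. Section 5 discusses related work, and Section 6 concludes.

## 2 Problem Definition

Let $I$ be a set of $n$ items. Transactions and itemsets are subsets of $I$, and $2^t$ denotes the set of subsets of $t$. Given a window of $N$ transactions and a threshold $\sigma\in(0,1)$, an itemset is *frequent* if at least $\sigma N$ of them contain it. The family $\mathcal F$ of frequent itemsets is nonempty and downward closed. Conversely, every such family arises from some window (Section 3.5), so we let $\mathcal F$ range over all of them. The *load* of a transaction $t$ is

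$$L(t)=|\mathcal F\cap 2^t|.$$

The empty set is counted, so $1\leq L(t)\leq 2^{|t|}$.

Let $\mathcal T\subseteq 2^I$ be the nonempty set of transactions that may be queried, each having at most $\ell$ items, where $1\leq\ell\leq n$. Logarithms are binary. A set of at most $\ell$ items can be written with $b=\min\{n,\ell\lceil\log(n+1)\rceil\}$ bits.

For $\alpha>1$, an *$\alpha$-summary* is a bit string computed from $\mathcal F$, from which a fixed decoder obtains, for every $t\in\mathcal T$, a number $\hat L(t)$ with

$$L(t)\leq\hat L(t)\leq\alpha L(t).\tag{1}$$

Let $S(\mathcal T,\alpha)\geq1$ be the least number of bits that suffices for every $\mathcal F$. Guarantee (1) is what a load shedder needs. With CPU capacity $C$, sampling a batch at rate $P=\min\{1,C/\sum_t\hat L(t)\}$ keeps the expected load within $C$. Moreover, $P$ is at least $1/\alpha$ times the largest rate that does so.

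For $0<\eta<1$, an *$\eta$-code* in $\mathcal T$ is a list of words $t_1,\dots,t_m\in\mathcal T$, together with pairwise disjoint decoding sets $D_i\subseteq2^{t_i}$ such that

$$|D_i|\geq(1-\eta)2^{|t_i|}\quad\text{for all } i.$$

This is the usual notion of a code with maximal error probability $\eta$ for the Z-channel, whose output on input $t$ is a uniformly random subset of $t$. Words may repeat. Let $M(\mathcal T,\eta)$ be the largest possible $m$. Our problem is to determine $S$, and we shall do so in terms of $M$.

## 3 Estimating Workload under Bounded Space

### 3.1 Maximal Sets and Weighted Samples

There are two obvious ways to shorten the description of $\mathcal F$. One keeps some of the MFIs and counts only their subsets. The other keeps some itemsets with weights and adds up the weights inside $t$. The following lemma limits both.

**Lemma 1** *Let $\alpha>1$ be fixed.*

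1. *If $\mathcal F=\{X:|X|\leq n/2\}$, every downward closed $\mathcal G\subseteq\mathcal F$ with $|\mathcal G|\geq|\mathcal F|/\alpha$ has at least $2^{n-O(\sqrt n\log n)}$ maximal sets.*
2. *If $\mathcal F=2^I$ and $w\geq0$ is such that $\hat L(t)=\sum_{X\subseteq t}w(X)$ satisfies (1) for all $t\subseteq I$, then $w$ has at least $(3/2)^n/\alpha$ nonzero values.*

*Proof.* In part 1, $|\mathcal F|\geq2^{n-1}$. By the Chernoff bound there is a constant $c$ such that at most $2^{n-2}/\alpha$ sets have size below $n/2-c\sqrt n$. Hence $\mathcal G$ has at least $2^{n-2}/\alpha$ members of size at least $n/2-c\sqrt n$. Each maximal set contains at most $(n+1)^{c\sqrt n}$ of them.

In part 2, taking $t=X$ gives $w(X)2^{-|X|}\leq\alpha$. Averaging $2^{|t|}\leq\hat L(t)$ over all $t\subseteq I$ gives $(3/2)^n\leq\sum_Xw(X)2^{-|X|}$. □

The second bound is the right order for weighted samples. If $X\in\mathcal F$ and $X\subseteq t$, then $L(t)\geq2^{|X|}$. Importance sampling can therefore keep $X$ with probability $O(n2^{-|X|})$, and $\sum_X2^{-|X|}=(3/2)^n$. Going below this requires a different kind of summary.

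### 3.2 Covering by Cheap Transactions

For a list $B$ of transactions, define the *coverage* of $t$ by

$$cov(B,t)=2^{-|t|}\,\bigl|\{X\subseteq t: X\subseteq u\text{ for some }u\in B\}\bigr|.$$

It does not depend on $\mathcal F$. Two of its properties drive our approach.

**Lemma 2** *Start with an empty list $B$, and repeatedly append some $t\in\mathcal T$ with $cov(B,t)\leq\eta$. At every stage, $B$ is the list of words of an $\eta$-code.*

*Proof.* Give each word the decoding set consisting of those of its subsets that lie in no earlier word. □

**Lemma 3** *Let $G=\{X\in\mathcal F:X\subseteq u\text{ for some }u\in B\}$. For every $t$,*

$$cov(B,t)\,L(t)\leq|G\cap2^t|\leq L(t).$$

*Proof.* The Harris–Kleitman inequality (Harris 1960, Kleitman 1966) states that downward closed families $\mathcal A,\mathcal B\subseteq2^t$ satisfy $|\mathcal A\cap\mathcal B|\geq2^{-|t|}|\mathcal A||\mathcal B|$. Apply it to $\mathcal F\cap2^t$ and the family counted by $cov(B,t)$. The second inequality holds because $G\subseteq\mathcal F$. □

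Suppose now that we wish to test whether $L(t)\leq\theta$. We run the procedure of Lemma 2 to exhaustion, using only *cheap* transactions, those of load at most $\theta$. Afterwards a transaction with small coverage cannot be cheap. For a transaction with large coverage, Lemma 3 lets us count in $G$ instead of $\mathcal F$. Since the words of $B$ are cheap, $G$ has at most $\theta|B|$ members. Sampling it at a rate of roughly $1/\theta$ thus leaves roughly $|B|$ sets, however large $\mathcal F$ is.

### 3.3 The Algorithm

Algorithm 1 carries out this test for a geometric sequence of thresholds. Write $g_\theta(t)=|G_\theta\cap2^t|$. A sample $R_\theta\subseteq G_\theta$, drawn at rate $p_\theta$, is *good* if

$$|R_\theta|\leq6(b+3)\gamma^{-2}|B_\theta|\tag{2}$$

and, for all $t\in\mathcal T$,

$$\bigl|\,p_\theta^{-1}|R_\theta\cap2^t|-g_\theta(t)\bigr|\leq\gamma\max\{\theta,g_\theta(t)\}.\tag{3}$$

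**Algorithm 1.** Build and query a workload summary.

**Input:** The families $\mathcal F$ and $\mathcal T$, a ratio $\alpha$, and $\epsilon\in(0,1)$ with $1+\epsilon<\alpha$.

**Output:** On demand, an estimate $\hat L(t)$ for any $t\in\mathcal T$.

*Build:*

1. Set $\gamma=\epsilon/8$ and $\eta=(1+\epsilon)/\alpha$.
2. **For** $\theta=1,\,1+\gamma,\,(1+\gamma)^2,\dots$, up to the first value that is at least $2^\ell$, **do** steps 3–6.
3. Start with $B_\theta$ empty. **While** some $t\in\mathcal T$ has $L(t)\leq\theta$ and $cov(B_\theta,t)\leq\eta$, append $t$ to $B_\theta$.
4. Set $G_\theta=\{X\in\mathcal F:X\subseteq u\text{ for some }u\in B_\theta\}$ and $p_\theta=\min\{1,\,3(b+3)/(\gamma^2\theta)\}$.
5. Form $R_\theta$ by keeping each member of $G_\theta$ independently with probability $p_\theta$. **Repeat** until $R_\theta$ is good.
6. Store $B_\theta$ and $R_\theta$.

*Query $t$:*

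7. **For** each $\theta$ in increasing order, **do** steps 8–9.
8. Compute any $\hat c$ with $cov(B_\theta,t)\leq\hat c\leq(1+\gamma)\,cov(B_\theta,t)$.
9. **If** $\hat c>\eta$ and $|R_\theta\cap2^t|\leq(1+\gamma)p_\theta\theta$, **return** $\hat L(t)=\dfrac{(1+\gamma)^2\,\theta}{(1-\gamma)\,\eta}$.

Given a membership test for $\mathcal F$, building takes expected time polynomial in $n$, $|\mathcal T|$, $2^\ell$ and $1/\epsilon$. Queries use only the stored lists.

### 3.4 Error Analysis

We say that $t$ *passes* at $\theta$ if both conditions in step 9 hold.

**Lemma 4** *Each attempt in step 5 succeeds with probability at least $0.4$.*

*Proof.* Every word of $B_\theta$ has load at most $\theta$, so $|G_\theta|\leq\theta|B_\theta|$. The expected size of $R_\theta$ is therefore at most $3(b+3)\gamma^{-2}|B_\theta|$. By Markov's inequality, (2) fails with probability at most $1/2$.

If $p_\theta=1$, then (3) is trivial. Otherwise we use the Chernoff bound in the following form: a sum of independent indicators with mean at most $\mu$ differs from its mean by more than $\gamma\mu$ with probability at most $2e^{-\gamma^2\mu/3}$. Take $\mu=p_\theta\max\{\theta,g_\theta(t)\}\geq3(b+3)/\gamma^2$. Since $|\mathcal T|\leq2^b$, condition (3) fails for some $t$ with probability at most $2^{b+1}e^{-b-3}<0.1$. □

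**Lemma 5** *Let $t\in\mathcal T$. If $L(t)\leq\theta$, then $t$ passes at $\theta$. If $t$ passes at $\theta$, then $L(t)\leq\frac{(1+\gamma)^2\theta}{(1-\gamma)\eta}$.*

*Proof.* Suppose $L(t)\leq\theta$. As step 3 has stopped, $\hat c\geq cov(B_\theta,t)>\eta$. Also $g_\theta(t)\leq\theta$, so (3) gives $|R_\theta\cap2^t|\leq(1+\gamma)p_\theta\theta$.

Suppose $t$ passes. Then $cov(B_\theta,t)>\eta/(1+\gamma)$. Either $g_\theta(t)\leq\theta$, or (3) gives $(1-\gamma)g_\theta(t)\leq(1+\gamma)\theta$. In both cases $g_\theta(t)\leq\frac{1+\gamma}{1-\gamma}\theta$. Lemma 3 now gives the stated bound on $L(t)$. □

**Theorem 1** *For every $\mathcal T$, and every $\epsilon\in(0,1)$ with $1+\epsilon<\alpha$,*

$$S(\mathcal T,\alpha)\leq O(\ell b^2\epsilon^{-3})\cdot M\Bigl(\mathcal T,\frac{1+\epsilon}{\alpha}\Bigr).$$

*A randomized decoder answers each query correctly with probability $1-\xi$ in time $M(\mathcal T,\frac{1+\epsilon}\alpha)\cdot\mathrm{poly}(b/\epsilon)\cdot\log(2/\xi)$.*

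*Proof.* The first threshold that is at least $L(t)$ is at most $(1+\gamma)L(t)$. By Lemma 5, the query returns at that threshold or earlier, and its answer is at least $L(t)$. Since $(1+\gamma)^3\leq(1+8\gamma)(1-\gamma)$ for $\gamma\leq1/8$,

$$\hat L(t)\leq\frac{(1+\gamma)^3}{(1-\gamma)\eta}L(t)\leq\frac{1+\epsilon}{\eta}L(t)=\alpha L(t).$$

There are $O(\ell/\epsilon)$ thresholds. By Lemma 2 and (2), each stores $O(b\epsilon^{-2})M(\mathcal T,\eta)$ sets of $b$ bits. Computing $\hat c$ exactly gives a deterministic decoder.

For the time bound, note that $2^{|t|}cov(B_\theta,t)$ is the size of a union of $|B_\theta|$ subcubes. The algorithm of Karp et al. (1989) estimates such a size within $1\pm\gamma/3$, with failure probability $\xi'$, using $O(|B_\theta|\gamma^{-2}\log(2/\xi'))$ sampling and membership operations. Dividing its output by $(1-\gamma/3)2^{|t|}$ gives a valid $\hat c$. Take $\xi'$ to be $\xi$ divided by the number of thresholds. □

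### 3.5 The Lower Bound

Call a list $u_1,\dots,u_m$ *$\eta$-private* if, for each $i$, at most $\eta2^{|u_i|}$ subsets of $u_i$ lie in another word of the list.

**Lemma 6** *If $\mathcal T$ contains an $\eta$-private list of $m$ words with $\eta<1/\alpha$, then $S(\mathcal T,\alpha)\geq m$.*

*Proof.* We may assume $m\geq2$. For $A\subseteq\{1,\dots,m\}$, let

$$\mathcal F_A=\{\varnothing\}\cup\bigcup_{i\in A}2^{u_i}.$$

If $i\in A$, then $\hat L(u_i)\geq L(u_i)=2^{|u_i|}$. If $i\notin A$, every member of $\mathcal F_A\cap2^{u_i}$ lies in another word, so $\hat L(u_i)\leq\alpha\eta2^{|u_i|}<2^{|u_i|}$. The summary therefore determines $A$. □

A code need not be private, since a shared subset may still be decoded in favour of one word. Random thinning repairs this at little cost.

**Lemma 7** *For $\gamma\in(0,1)$, every $\eta$-code with $M$ words contains a $(1+\gamma)^2\eta$-private sublist of at least $\frac{\gamma^2M}{(1+\gamma)(\ell+1)}$ words.*

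*Proof.* Keep the $M'\geq M/(\ell+1)$ words of the most common length $k$. Let $d(X)$ be the number of them that contain $X$. Then $\sum_Xd(X)=M'2^k$. The decoding sets are disjoint, so at least $(1-\eta)M'2^k$ sets have $d(X)\geq1$. Hence

$$\sum_{X:\,d(X)\geq1}(d(X)-1)\leq\eta M'2^k.$$

Select each word independently with probability $\gamma$. Let $e_i$ be the fraction of the subsets of word $i$ that lie in another selected word. For $d\geq1$ we have $d\min\{1,\gamma(d-1)\}\leq(1+\gamma)(d-1)$. Therefore

$$\mathbb E\sum_{i\text{ selected}}e_i\leq\gamma2^{-k}\sum_{X:\,d(X)\geq1}d(X)\min\{1,\gamma(d(X)-1)\}\leq\gamma(1+\gamma)\eta M'.$$

Discard the selected words with $e_i>(1+\gamma)^2\eta$. The expected number discarded is at most $\gamma M'/(1+\gamma)$. So on average at least $\gamma^2M'/(1+\gamma)$ words remain, and they form the required list. □

**Theorem 2** *For every $\mathcal T$, every $\alpha>1$ and every $\epsilon\in(0,1)$,*

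$$S(\mathcal T,\alpha)\geq\frac{\epsilon^2}{6(\ell+1)}\,M\Bigl(\mathcal T,\frac{1-\epsilon}{\alpha}\Bigr).$$

*Proof.* Apply Lemma 7 with $\eta=(1-\epsilon)/\alpha$ and $\gamma=\epsilon/2$. Since $(1+\epsilon/2)^2(1-\epsilon)<1$, Lemma 6 applies to the resulting list. □

Randomization does not help by more than a constant factor in this bound. If each separate query is answered correctly with probability $2/3$, each bit of a uniformly random $A$ is recovered with that probability. Fano's inequality then gives $\Omega(m)$ bits.

The families $\mathcal F_A$ occur at every support threshold. Suppose $m\leq(1-\sigma)N$. Fill a window with $\lceil\sigma N\rceil-1$ copies of $I$, one copy of $u_i$ for each $i\in A$, and empty transactions. Its frequent family is exactly $\mathcal F_A$. When $\sigma\leq1/N$, no copy of $I$ is needed. Since sublists of private lists are private, windows of length $N$ still require $\min\{m,\lfloor(1-\sigma)N\rfloor\}$ bits. Some such restriction is unavoidable, because the window itself is a summary of $Nn$ bits.

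## 4 Quantitative Results

We now evaluate Theorems 1 and 2. Let $Y_k$ be the number of heads in $k$ fair tosses. For $0\leq j\leq k\leq n$, put

$$\beta(k,j)=\binom nj\Big/\binom kj,$$

which is nondecreasing in $j$. The next lemma specializes the classical converse and achievability arguments to our channel.

**Lemma 8**

1. *An $\eta$-code of $m$ words, all of length $k$, satisfies $m\,(\Pr[Y_k\leq j]-\eta)\leq\beta(k,j)$.*
2. *There is an $\eta$-code with at least $(\eta-\Pr[Y_k<j])\,\beta(k,j)$ words, all of length $k$.*

*Proof.* Choose a uniform $k$-set $t$ and then a uniform subset $X$ of $t$. The distribution of $X$ is $q(X)=2^{-k}/\beta(k,|X|)$, for $|X|\leq k$.

For part 1, each decoding set has at least $(\Pr[Y_k\leq j]-\eta)2^k$ members of size at most $j$. Each such member has $q(X)\geq2^{-k}/\beta(k,j)$. The decoding sets are disjoint and $q$ has total mass 1.

For part 2, run the procedure of Lemma 2 on all $k$-sets until it stops. Every $k$-set then has coverage above $\eta$, so $X$ lies in some word of $B$ with probability above $\eta$. Given $|X|=i$, it lies in a fixed word with probability $1/\beta(k,i)$. Thus $\eta<\Pr[Y_k<j]+|B|/\beta(k,j)$. □

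### 4.1 Fixed Accuracy

**Theorem 3** *For every fixed $\alpha>1$,*

$$\log S(2^I,\alpha)=n\log\tfrac54+\sqrt{2n/5}\;\Phi^{-1}(1/\alpha)+O(\log n).$$

*Proof.* Take $\epsilon=1/n$ in Theorems 1 and 2. It suffices to prove the same formula as an upper bound on $\log M(2^I,(1+1/n)/\alpha)$ and as a lower bound on $\log M(2^I,(1-1/n)/\alpha)$.

Put $z=\Phi^{-1}(1/\alpha)$. By the Berry–Esseen theorem, the distribution function of $(2Y_k-k)/\sqrt k$ is within $O(1/\sqrt k)$ of $\Phi$. Hence, for all $k$ above a constant $k_0$, there are integers $j^\pm=(k+z\sqrt k)/2+O(1)$ with

$$\Pr[Y_k\leq j^+]\geq\frac1\alpha+\frac2{\sqrt k},\qquad\Pr[Y_k<j^-]\leq\frac1\alpha-\frac2{\sqrt k}.$$

By Lemma 8, a code with the larger error probability has at most $\sqrt k\,\beta(k,j^+)$ words of length $k$. Some code with the smaller error probability has at least $\beta(k,j^-)/\sqrt k$ words. Words of length at most $k_0$ number at most $(n+1)^{k_0}$, since their decoding sets are nonempty and disjoint.

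Let $h$ be the binary entropy and $D$ the binary relative entropy, so that $h(x)=\log\frac54+2x-D(x\|\frac15)$. For $j=j^\pm$ we have $\log\binom kj=k-O(\log n)$ and $\log\binom nj=nh(j/n)-O(\log n)$. Therefore

$$\log\beta(k,j)=n\log\tfrac54+z\sqrt k-nD\bigl(\tfrac jn\big\|\tfrac15\bigr)+O(\log n).\tag{4}$$

For $k=\lfloor2n/5\rfloor$ we have $j=n/5+O(\sqrt n)$, so the relative entropy term is $O(1)$. This proves the lower bound.

For general $k$, let $y=|k-2n/5|/\sqrt n$. Then $z\sqrt k\leq z\sqrt{2n/5}+O(y)$ and $|j-n/5|\geq(y/2-O(1))\sqrt n$. Pinsker's inequality gives $nD(\frac jn\|\frac15)\geq y^2/4-O(1)$. The two middle terms of (4) thus sum to at most $z\sqrt{2n/5}+O(1)$. Summing over the lengths $k$ proves the upper bound. □

In particular, a factor-two estimate needs $(5/4)^n$ bits up to polynomial factors. Any other constant accuracy changes only the $\sqrt n$ term in the exponent.

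### 4.2 Short Transactions

**Theorem 4** *Fix $\ell$, $\alpha>1$ and $j$ with $\Pr[Y_\ell<j]<1/\alpha<\Pr[Y_\ell\leq j]$. If $\mathcal T$ consists of all sets of at most $\ell$ items, then, as $n$ grows,*

$$\Omega(n^j)\leq S(\mathcal T,\alpha)\leq O(n^j\log^2n).$$

*Proof.* Fix $\epsilon\in(0,1)$ so small that both $(1\pm\epsilon)/\alpha$ lie strictly between the two probabilities. Part 2 of Lemma 8, with $k=\ell$, gives $M(\mathcal T,(1-\epsilon)/\alpha)=\Omega(n^j)$.

For $k\leq\ell$ we have $\Pr[Y_k\leq j]\geq\Pr[Y_\ell\leq j]$. Part 1, with $\min\{j,k\}$ in place of $j$, then gives $M(\mathcal T,(1+\epsilon)/\alpha)=O(n^j)$. Apply Theorems 1 and 2 with $b=O(\log n)$. □

For example, with transactions of at most ten items, exact loads need $\binom n{10}$ bits. A factor-two estimate needs about $n^5$.

### 4.3 Coarse Accuracy

Since constant accuracy is expensive, we ask what a summary of polynomial size can achieve.

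**Theorem 5** *Fix an integer $r\geq1$, let $n$ be sufficiently large, and let $\alpha>1$.*

1. *If $\log\alpha\geq n/4-r\sqrt n$, then $S(2^I,\alpha)\leq n^{O(r^2)}$.*
2. *If $\log\alpha\leq n/4-7r\sqrt n$, then $S(2^I,\alpha)\geq n^{r/2}/4$.*

*Consequently, $S(2^I,\alpha_n)$ is polynomially bounded if and only if $\log\alpha_n\geq n/4-O(\sqrt n)$.*

*Proof.* For part 1, take $\epsilon=1/2$ in Theorem 1, so that $\eta=3/(2\alpha)$. It suffices to bound the number $m$ of words of one length $k$ in an $\eta$-code. A common subset of two such words $t,u$ is missing from at least one of their decoding sets. So $2^{|t\cap u|}\leq2\eta2^k$, which gives $|t\setminus u|\geq\log\alpha-2$. Written as vectors in $\{\pm1\}^n$, the two words have inner product

$$n-4|t\setminus u|\leq4r\sqrt n+8\leq w,\qquad\text{where } w=5r\sqrt n.$$

We use the moment argument of Sidelnikov (1971). Let $Z$ be the inner product of two words chosen independently and uniformly from the $m$ words, and let $x$ be the first. For every integer $v\geq1$,

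$$\mathbb EZ^v=\sum_{a_1,\dots,a_v}\bigl(\mathbb E\,x_{a_1}\cdots x_{a_v}\bigr)^2\geq0.$$

Put $p=600r^2$ and $v=2p$. Each tuple consisting of $p$ distinct indices followed by a permutation of them contributes 1. Hence, for $n\geq2p$,

$$\mathbb EZ^{2p}\geq p!\,(n/2)^p\geq(pn/6)^p=(2w)^{2p}.$$

It follows that $\mathbb E|Z|^{2p+1}\geq(2w)^{2p+1}$. On the other hand, $\mathbb EZ^{2p+1}\geq0$, and $Z\leq w$ unless the same word is chosen twice. So

$$(2w)^{2p+1}\leq2\,\mathbb E\max\{Z,0\}^{2p+1}\leq2w^{2p+1}+2n^{2p+1}/m.$$

This yields $m\leq n^{2p+1}$.

For part 2 we use dual BCH codes. Let $q$ be a power of two, and let $f$ be a nonzero $\mathbb F_q$-linear combination of $x,x^3,\dots,x^{2r-1}$. By the bound of Carlitz & Uchiyama (1957), the binary vector $(\mathrm{Tr}f(x))_{x\in\mathbb F_q}$ has weight within $(r-1)\sqrt q$ of $q/2$. This vector is an $\mathbb F_2$-linear function of the $r\log q$ bits describing $f$.

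Split $I$ into blocks whose sizes are distinct powers of two, and let $s=\lfloor\frac r2\log n\rfloor$. On each block of size $q\geq\sqrt n$, use the above map restricted to a subspace of dimension $s$, identified with $\mathbb F_2^s$. On the remaining blocks, which hold fewer than $2\sqrt n$ items, use the zero map. Together these give a linear map $\mathbb F_2^s\to\mathbb F_2^n$. The image of every nonzero message has weight differing from $n/2$ by at most

$$\frac{(r-1)\sqrt n}{1-2^{-1/2}}+\sqrt n\leq4r\sqrt n.$$

Regard these $2^s-1$ images as transactions. For two of them, linearity gives

$$|t\setminus u|=\tfrac12\bigl(|t|+|t\,\triangle\,u|-|u|\bigr)\geq n/4-6r\sqrt n.$$

The fraction of subsets of $t$ that lie in another word is thus at most $2^{s-n/4+6r\sqrt n}$. Since $s<r\sqrt n$, this is less than $1/\alpha$. Lemma 6 gives $S(2^I,\alpha)\geq2^s-1\geq n^{r/2}/4$. □

Between Theorems 3 and 5 lie the ratios $\alpha=2^{\delta n}$ with $0<\delta<1/4$. Define the nonincreasing function

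$$R(\delta)=\limsup_{n\to\infty}\tfrac1n\log M(2^I,2^{-\delta n}),$$

which is the inverse of the reliability function of the Z-channel. Taking $\epsilon=1/2$ in Theorems 1 and 2 shows that

$$\limsup_{n\to\infty}\tfrac1n\log S(2^I,2^{\delta n})=R(\delta)$$

at every point where $R$ is continuous. The reliability function is known above the critical rate (Shannon et al. 1967). To our knowledge it has no known formula at all lower rates, and we do not supply one. Our result shows that the two problems have the same answer.

## 5 Related Work

Load shedding was developed for stream queries (Tatbul et al. 2003, Babcock et al. 2004). The LSSW paper (Anonymous n.d.) applies it to frequent sets over sliding windows, and its workload estimate is the source of our question. Geerts et al. (2001) bound the number of candidates that a level-wise miner can still generate. Kutzkov & Pagh (2014) estimate the total number of frequent $k$-itemsets in a stream. Afrati et al. (2004) approximate a frequent family by the subsets of a few sets. These works concern a global count or cover, whereas a workload summary must answer for every transaction.

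The closest space bounds are for sketches of itemset *supports* (Price 2014, Liberty et al. 2016, Chierichetti et al. 2026). There, uniform sampling of transactions is optimal or nearly so. Such a sample determines supports only up to an additive error, so it need not determine the loads of the exact frequent family. Cormode et al. (2021) study summaries that are queried with a subset of the columns, and obtain exponential trade-offs for frequency statistics of the projected data. General sparsification methods, from sensitivity sampling (Langberg & Schulman 2010) to the non-redundancy bounds of Brakensiek & Guruswami (2025), return weighted subfamilies. Lemma 1 shows that these cannot reach the bound of Theorem 3. Encoding one bit in each of many nearly disjoint sets, as in Lemma 6, is a standard device for lower bounds on set functions (Balcan & Harvey 2011, Badanidiyuru et al. 2012).

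The coding ingredients are classical. The greedy procedure of Lemma 2 is due to Feinstein (1954). Lemma 8 and the expansion of $\log M$ in Theorem 3 are instances of finite-blocklength theory (Strassen 1962, Polyanskiy et al. 2010). The constant $1/4$ is the Plotkin point of the Z-channel (see Polyanskii & Zhang 2023). Han & Verdú (1993) relate capacity to approximating channel output distributions in total variation, which is similar in spirit but is an additive guarantee. What is new here is the equivalence between relative-error summaries and codes. Its main step is to choose the code among the cheap transactions, so that the Harris–Kleitman inequality and a small sample together decide the load.

## 6 Conclusions

We have determined how far the MFI-based workload summary can be compressed in the worst case. Up to polynomial factors and a small slack in the error probability, a summary with ratio $\alpha$ needs one bit for each word of an optimal Z-channel code with error probability $1/\alpha$. For unrestricted transactions and constant accuracy, the base of the exponential falls from $2$ for selected MFIs and $3/2$ for weighted samples to $5/4$, and no summary does better. Polynomial space forces a ratio of $2^{n/4-O(\sqrt n)}$, so any small and accurate estimator must rely on properties of the data. We leave open how to maintain such a summary cheaply as the window slides, and what happens when $\alpha-1$ is exponentially small.

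## References

Afrati, F., Gionis, A. & Mannila, H. (2004), Approximating a collection of frequent sets, *in* 'ACM SIGKDD International Conference on Knowledge Discovery and Data Mining'.

Anonymous (n.d.), Discovering Frequent Sets from Data Streams with CPU Constraint, manuscript submitted for blind review.

Babcock, B., Datar, M. & Motwani, R. (2004), Load shedding for aggregation queries over data streams, *in* 'International Conference on Data Engineering'.

Badanidiyuru, A., Dobzinski, S., Fu, H., Kleinberg, R., Nisan, N. & Roughgarden, T. (2012), Sketching valuation functions, *in* 'ACM-SIAM Symposium on Discrete Algorithms'.

Balcan, M.-F. & Harvey, N.J.A. (2011), Learning submodular functions, *in* 'ACM Symposium on Theory of Computing'.

Brakensiek, J. & Guruswami, V. (2025), Redundancy is all you need, *in* 'ACM Symposium on Theory of Computing'.

Carlitz, L. & Uchiyama, S. (1957), Bounds for exponential sums, *Duke Mathematical Journal* 24.

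Chierichetti, F., Giacchini, M., Kumar, R., Panconesi, A., Tani, E. & Tomkins, A. (2026), Sketching intersection profiles: a simple proof and three applications, arXiv:2606.13182.

Cormode, G., Dickens, C. & Woodruff, D.P. (2021), Subspace exploration: bounds on projected frequency estimation, arXiv:2101.07546.

Feinstein, A. (1954), A new basic theorem of information theory, *IRE Transactions on Information Theory* 4.

Geerts, F., Goethals, B. & Van den Bussche, J. (2001), A tight upper bound on the number of candidate patterns, arXiv:cs/0112007.

Han, T.S. & Verdú, S. (1993), Approximation theory of output statistics, *IEEE Transactions on Information Theory* 39.

Harris, T.E. (1960), A lower bound for the critical probability in a certain percolation process, *Proceedings of the Cambridge Philosophical Society* 56.

Karp, R.M., Luby, M. & Madras, N. (1989), Monte-Carlo approximation algorithms for enumeration problems, *Journal of Algorithms* 10.

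Kleitman, D.J. (1966), Families of non-disjoint subsets, *Journal of Combinatorial Theory* 1.

Kutzkov, K. & Pagh, R. (2014), Consistent subset sampling, arXiv:1404.4693.

Langberg, M. & Schulman, L.J. (2010), Universal ε-approximators for integrals, *in* 'ACM-SIAM Symposium on Discrete Algorithms'.

Liberty, E., Mitzenmacher, M., Thaler, J. & Ullman, J. (2016), Space lower bounds for itemset frequency sketches, *in* 'ACM Symposium on Principles of Database Systems'.

Polyanskii, N. & Zhang, Y. (2023), Codes for the Z-channel, *IEEE Transactions on Information Theory* 69.

Polyanskiy, Y., Poor, H.V. & Verdú, S. (2010), Channel coding rate in the finite blocklength regime, *IEEE Transactions on Information Theory* 56.

Price, E. (2014), Optimal lower bound for itemset frequency indicator sketches, arXiv:1410.2640.

Shannon, C.E., Gallager, R.G. & Berlekamp, E.R. (1967), Lower bounds to error probability for coding on discrete memoryless channels, I and II, *Information and Control* 10.

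Sidelnikov, V.M. (1971), On mutual correlation of sequences, *Soviet Mathematics Doklady* 12.

Strassen, V. (1962), Asymptotische Abschätzungen in Shannons Informationstheorie, *in* 'Transactions of the Third Prague Conference on Information Theory'.

Tatbul, N., Çetintemel, U., Zdonik, S.B., Cherniack, M. & Stonebraker, M. (2003), Load shedding in a data stream manager, *in* 'International Conference on Very Large Data Bases'.
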